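# On the Necessity of Confidence Intervals in Locally Private Contextual Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Simchi-Levi and Wang (2024) obtained $\tilde O(\sqrt T)$ regret for locally private linear contextual bandit from an offline oracle that returns point-wise confidence intervals of average width $\tilde O(n^{-1/2})$. Without privacy such intervals are unnecessary, and they asked whether general reward classes can be handled without them under local privacy too. We show that their requirement cannot be weakened. For every class of poly-logarithmic entropy, such an oracle exists if and only if the class and its negative admit $\tilde O(\sqrt T)$ regret against a known outside option. More generally, regret $T^r$ with $1/2\le r\le 2/3$ forces the existence of intervals of width $\tilde O(n^{-(2-3r)^2/(1-r)})$. An explicit construction shows that this exponent is optimal for every $r$.

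## 1 Introduction

Confidence intervals were the original route to $\tilde O(\sqrt T)$ regret in linear contextual bandit. With finitely many actions they are now known to be dispensable: a regression oracle suffices, for any reward class of small entropy (Foster and Rakhlin 2020, Simchi-Levi and Xu 2022). This matters because narrow intervals often do not exist. Consider the tents $x\mapsto\pm(h-|x-u|)_+$ on $[0,1]$. A tent of height $cn^{-1/3}$ cannot be distinguished from zero with $n$ noisy uniform samples, so valid intervals have width $\Omega(n^{-1/3})$. The non-private regret is nevertheless $\tilde O(\sqrt T)$.

Under local differential privacy, the first $\tilde O(\sqrt T)$ bound for linear rewards without eigenvalue conditions is due to Li et al. (2024). Their Theorem 3 applies to any class with a private oracle whose intervals are valid everywhere and narrow on average. In their Section 5.4 they point out that such oracles seem confined to nearly linear classes, and they ask for a private analogue of the regression-based theory.

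This paper determines how much can be gained by giving up their oracle. It makes two contributions.

1. We prove a converse to their reduction. For any class of small entropy, private regret $T^r$ implies a private oracle of width $\tilde O(n^{-\gamma(r)})$, where
$$\gamma(r)=\frac{(2-3r)^2}{1-r},\qquad \frac12\le r\le\frac23 .$$
Since $\gamma(1/2)=1/2$, action elimination attains $\tilde O(\sqrt T)$ regret whenever any private policy does.
2. We construct classes on which $\gamma(r)$ is attained. The construction also gives a class with regret $T^{2/3-o(1)}$ whose star number is small and whose private regression error is nearly parametric.

The remainder of this section fixes the model and reviews the literature. Section 2 states the results, Section 3 develops the converse, and Section 4 describes the extremal class. Section 5 lists open questions. All proofs are in the supplementary material.

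### 1.1 Model specification and definitions

Let $\mathcal X$ be a measurable space of items, containing a dummy item $\perp$. In Li et al. (2024) an item is a context-action pair. Let $\mathcal F$ be a class of measurable functions $f:\mathcal X\to[-\frac12,\frac12]$ with $f(\perp)=0$. Write $\|g\|_D=\int|g|\,dD$. Let $H(\epsilon)$ be one plus the logarithm of the size of a smallest $\epsilon$-net of $\mathcal F$, taken inside $\mathcal F$, in the supremum norm. The privacy parameter is $\alpha\in(0,1]$, and $C$ denotes absolute constants.

In each of $T$ periods a context $(x_t,b_t)\in\mathcal X\times[-1,1]$ is drawn independently from an unknown distribution. There are two actions. *Pulling* earns a reward in $[-1,1]$ with conditional mean $f(x_t)$, for an unknown $f\in\mathcal F$. *Passing* earns the outside option $b_t$. Regret is the expected loss relative to $\sum_t\max\{f(x_t),b_t\}$. For linear classes, the outside option amounts to one more feature.

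The next two definitions follow Li et al. (2024).

**Definition 1.** A policy is *private* if it has the following form. The action $a_t$ is drawn given the current context and earlier messages $z_1,\dots,z_{t-1}$. The message $z_t$ is drawn given the earlier messages and the current context, action and reward. Changing that triple changes the probability of any set of messages by a factor of at most $e^\alpha$.

We write $R(T)$ for the larger of the minimax regrets of private policies over $\mathcal F$ and over $-\mathcal F$. When $\mathcal F=-\mathcal F$, as for linear classes, this is simply the minimax regret.

**Definition 2.** A *private oracle* receives $n$ messages, generated sequentially under the same privacy constraint from i.i.d. pairs $(x_i,y_i)$. Here $x_i\sim D$, $y_i\in[-1,1]$ and $\mathbb E[y_i|x_i]=f(x_i)$. It outputs functions $\hat f$ and $\Delta\ge0$, with $\Delta(\perp)=0$. It has *width $W$ at level $\delta$* if, for every design $D$, every $f\in\mathcal F$ and every noise law, with probability at least $1-\delta$,
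$$|\hat f(x)-f(x)|\le\Delta(x)\ \text{ for all }x\in\mathcal X,\qquad\text{and}\qquad\|\Delta\|_D\le W .$$
The infimum of the achievable widths is denoted $\mathcal E_{\alpha,\delta}(n)$.

The oracle does not know $D$. Shared randomness is available, because the first user can draw it and publish it.

### 1.2 Related works

Zheng et al. (2020) proved $\tilde O(T^{3/4})$ regret for locally private linear contextual bandit. Li et al. (2024) reached $\sqrt T$ with a factor exponential in the dimension $d$. Chen and Rakhlin (2025) improved this to $\tilde O(\sqrt{d^3T}/\alpha)$. Chen et al. (2025) gave an efficient policy, again based on confidence intervals, that covers generalized linear models. Chen and Rakhlin also bound the complexity of general private problems by decision-estimation coefficients, with a separate coefficient for each problem. Our result compares two different problems over the same class. We know of no earlier reduction from private regret to confidence intervals.

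Predictors that must be right wherever they commit were studied by Rivest and Sloan (1988) and El-Yaniv and Wiener (2012). Their performance is governed by disagreement coefficients, which Hanneke and Yang (2015) related to the star number. Foster et al. (2021) showed that real-valued versions of these quantities control *gap-dependent* regret without privacy. Our Lemma 4 is a private, $L_1$ version of their star constructions. Theorem 3 shows that under local privacy this geometry is only part of the difficulty. Lemma 3 handles the other part.

Several tools are borrowed.

- Lemma 1 is the variational inequality of Duchi et al. (2018), adapted to bandit feedback.
- Lemma 5 combines information gain (Russo and Van Roy 2016) with minimax duality (Bubeck et al. 2015). Averaging over designs, so that only the entropy of $\mathcal F$ is paid for, parallels the convexification in Chen and Rakhlin (2025).
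- Section 4 uses the hardness of parities and the learnability of conjunctions from statistical queries (Kearns 1998, Kasiviswanathan et al. 2011). It also uses target-dependent designs, as in Daniely and Feldman (2019), and a frequency estimator in the style of Bassily and Smith (2015).

## 2 Fundamental limits of the action elimination framework

### 2.1 From confidence intervals to regret

The known direction holds in the more general *$A$-action problem over $\mathcal F$*. There an i.i.d. context assigns a triple $(x_a,\sigma_a,b_a)\in\mathcal X\times\{\pm1\}\times[-1,1]$ to each of $A$ actions. Action $a$ earns $b_a+\sigma_ay$, where $y\in[-1,1]$ has conditional mean $f(x_a)$. Passing is the case $x_a=\perp$.

**Proposition 1** (after Foster et al. 2018 and Li et al. 2024, Theorem 3). *In the $A$-action problem, private action elimination has regret at most*
$$C+CA\sum_{0\le j\le\log_2T}2^j\,\mathcal E_{\alpha,1/T^2}(2^j).$$

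### 2.2 From regret to confidence intervals

**Theorem 1.** *Let $r\in[\frac12,\frac23]$, $K\ge1$, $\delta\in(0,1)$ and $n\ge1$. Suppose that*
$$R(T)\le KT(\alpha^2T)^{r-1}\qquad\text{for all }T\le n .$$
*Then*
$$\mathcal E_{\alpha,\delta}(n)\le CK^5\left(\frac{H(1/(100n))\,\ln(2/\delta)}{\alpha^2n}\right)^{\gamma(r)} .$$

No convexity or smoothness is assumed. Read in the contrapositive, the theorem turns lower bounds on interval width into regret lower bounds for all private policies. At $r=1/2$ it combines with Proposition 1 to give an equivalence.

**Corollary 1.** *Fix $\alpha$ and suppose $H(\epsilon)\le\mathrm{polylog}(1/\epsilon)$. The following are equivalent.*

1. $R(T)=\tilde O(\sqrt T)$.
2. $\mathcal E_{\alpha,\delta}(n)\le\mathrm{polylog}(n/\delta)/\sqrt n$.
3. *For every $A$, action elimination with a suitable private oracle has regret $\tilde O(A\sqrt T)$ in the $A$-action problem.*

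Thus no oracle-based method, or any other private policy, extends $\tilde O(\sqrt T)$ regret to a further class in this model. A policy need not compute the intervals, but they must exist. The tent functions show that the corollary is false without privacy.

### 2.3 Optimality of the exponent

Proposition 1 turns width $n^{-(1-r)}$ into regret $T^r$, so one might expect a converse with exponent $1-r$. But $\gamma(r)<1-r$ for every $r>1/2$, and this loss is unavoidable.

**Theorem 2.** *Fix $\alpha$ and $r\in[\frac12,\frac23]$. For every $n\ge2$ there is an explicit class with $\ln|\mathcal F|=O(\ln n)$ such that*
$$R(T)\le n^{o(1)}T^r\ \text{ for all }T\le n,\qquad\text{and}\qquad \mathcal E_{\alpha,0.1}(n)\ge\tfrac1{32}\,n^{-\gamma(r)} .$$

Hence $\gamma(r)$ cannot be increased in Theorem 1. For example, regret $T^{0.6}$ guarantees width $n^{-0.1}$ and no better. Proposition 1 then returns only $T^{0.9}$. The round trip from regret to intervals and back preserves the exponent exactly when $r=1/2$.

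### 2.4 Discussion: geometry is not enough

For a two-valued class, the *star number* is the largest $m$ for which there are points $x_1,\dots,x_m$ and functions $g_0,\dots,g_m$ in the class such that, among these points, $g_i$ differs from $g_0$ exactly at $x_i$. A small star number means that functions close in $L_1(D)$ disagree only on a small common region. One could therefore hope that accurate regression together with a small star number gives low regret. It does not.

**Theorem 3.** *Fix $\alpha$. For every large $T$ there is a class of $\{0,\frac12\}$-valued functions with $\ln|\mathcal F|=O(\ln T)$ such that:*

1. *its star number is $T^{o(1)}$;*
2. *under every design, $T^{o(1)}/\epsilon^2$ private samples give $\|\hat f-f\|_D\le\epsilon$ with probability at least $1-T^{-2}$, for each $\epsilon\in(0,1]$;*
3. $R(T)\ge T^{2/3-o(1)}$.

The reason is that a private learner may be unable to tell *where it has data*. It can fit all of its users well and still not know which functions those users have ruled out.

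## 3 Constructing the oracle from a regret bound

In this section $\mathcal X$ and $\mathcal F$ are finite and pulled rewards are $\pm1$. The general case follows by rounding.

A *model* $M=(D,f)$ is the law $M(x,y)=D(x)(1+yf(x))/2$. A *test* is a function $\psi(x,y)=\psi_0(x)+y\psi_1(x)$ with values in $[-1,1]$, and $M\psi$ denotes its mean. For $\pi:\mathcal X\to[0,1]$, a *$\pi$-test* is a test with $|\psi_1|\le\pi$.

### 3.1 Information and the cost of exploration

Fix a function $b:\mathcal X\to[-1,1]$ and let the context be $(x,b(x))$. For a private policy, let $\pi_t(x)$ be the probability of pulling $x$ in period $t$. It is determined by the earlier messages. The one-period regret under $M=(D,f)$ is
$$\mathrm{reg}_M(\pi)=\big\|(f-b)_+(1-\pi)+(b-f)_+\pi\big\|_D .$$
Let $\bar M=(\bar D,\bar f)$ be a reference model, where $\bar f$ need not lie in $\mathcal F$. Let $M_i$ be models indexed by a random $i$ with finitely many values. Write $\bar P$ and $P_i$ for the corresponding laws of the messages, and put
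$$I(\pi)=\sup_{\psi\text{ a }\pi\text{-test}}\mathbb E_i(M_i\psi-\bar M\psi)^2 .$$

**Lemma 1.** *Every private policy satisfies*
$$\mathbb E_i\,\mathrm{TV}(\bar P,P_i)\le\Big(\frac{\alpha^2}{2}\,\mathbb E_{\bar P}\sum_tI(\pi_t)\Big)^{1/2}.$$
*The same holds for a private oracle, with $\pi_t\equiv1$.*

**Lemma 2.** *Suppose $\bar f\le b$, and put $c(\pi)=\|(b-\bar f)\pi\|_{\bar D}$. Consider a private policy with regret at most $R$ under every $M_i$. Assume, for some $B>0$ and $v,\kappa,\eta\ge0$, that:*

- *(a) $\bar P\big(\sum_tc(\pi_t)>B\big)\le0.1$;*
- *(b) $I(\pi)\le v+\kappa c(\pi)$ for all $\pi$, and $\alpha^2(Tv+\kappa B)\le0.02$;*
- *(c) $\mathrm{reg}_{M_i}(\pi)\ge\eta-\ell_i(\pi)$ for all $\pi$, where $\ell_i\ge0$ and $\mathbb E_i\ell_i(\pi)\le4c(\pi)$.*

*Then $\eta T\le2R+40B$.*

In words, a policy that spends little on exploration under $\bar M$ misses a gain of $\eta$ per period under $M_i$.

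### 3.2 Key idea: hiding the alternative in the average design

A *belief* is a distribution $\mu$ on $\mathcal F$ together with a model $M_f=(D_f,f)$ for each $f$ in its support. Its *average model* is $(\bar D,\bar f)=\mathbb E_\mu M_f$, with $\bar f=0$ where $\bar D=0$. The belief is *$T$-quiet* if
$$\mathrm{Var}_{f\sim\mu}(M_f\psi)\le\frac{10^{-4}}{\alpha^2T}\qquad\text{for every test }\psi .$$

Regression controls the error of $f$ under its own design $D_f$. For confidence intervals we need to control it under the common design $\bar D$. The next lemma shows that low regret provides this.

**Lemma 3.** *Let $R>R(T)$ and $R\ge\sqrt T/\alpha$, and put $C_0=2\cdot10^{12}$. Every $T$-quiet belief satisfies*
$$\mu\Big(\|f-\bar f\|_{\bar D}\le C_0\,\frac{\alpha^2R^3}{T^2}\Big)\ge0.95 .$$

The proof adds a small fraction of users drawn from $\bar D$ to the design $D_f$. Since $D_f$ already looks like $\bar D$, the new users cannot be detected from their contexts. They can be found only by pulling. A suitable outside option makes this expensive, because the policy must also pull for the many users who resemble them.

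### 3.3 From average error to point-wise width

For nonempty $V\subseteq\mathcal F$, let $\Delta_V(x)=\frac12\big(\max_{g\in V}g(x)-\min_{g\in V}g(x)\big)$.

**Lemma 4.** *Let $R>R(T)$ and $\epsilon\ge1000R/T$. If $V\subseteq\mathcal F$ has diameter at most $\epsilon$ in $\|\cdot\|_D$, then*
$$\|\Delta_V\|_D\le6\epsilon+10^5\alpha^2\epsilon^2R .$$

Lemmas 3 and 4 explain the exponent. The first gives a set of diameter $\epsilon\approx T^{3r-2}$. The second, applied at the shorter horizon $S$ with $S^{r-1}\approx\epsilon$, gives width $S^{3r-2}\approx T^{-\gamma(r)}$.

### 3.4 The oracle

**Lemma 5.** *Let $H\ge\max\{1,\ln|\mathcal F|\}$ and $W>0$. Suppose every $T$-quiet belief admits a set $V$ with $\mu(V)\ge0.95$ and $\|\Delta_V\|_{\bar D}\le W$. Then a private oracle with $\lfloor4\cdot10^6HT\rfloor$ samples has width $20W$ at level $0.15$.*

Against a given prior, the oracle asks the most informative test until its belief is quiet. The minimax theorem then removes the prior.

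## 4 An extremal class

Let $k=\lceil\sqrt{\log_2(10^4n)}\rceil$, and put
$$N=2^{k^2}\ge10^4n,\qquad s=(k+1)^k=n^{o(1)} .$$
Let $\mathcal X_0=(\mathbb F_2^k)^k$ and $\mathcal X=\mathcal X_0\cup\{\perp\}$. Write points as $x=(x^1,\dots,x^k)$, and order them as binary numbers $0,\dots,N-1$. Define
$$G(u,x)=\prod_{j=1}^k\big(1+\langle u^j,u^j+x^j\rangle\big)\in\mathbb F_2,\qquad S_u=\{x\ge u:\ G(u,x)=1\} .$$
Then $u=\min S_u$. Each factor of $G$ is affine in $x^j$, so the matrix $G$ has rank at most $s$ over $\mathbb F_2$.

For $\lambda>0$ and $\omega\ge0$ with $\lambda+\omega\le\frac12$, the class $\mathcal F_{\lambda,\omega}$ consists of the zero function and the functions
$$f_u=\lambda\mathbf 1_{S_u}+\omega\mathbf 1_{\{u\}},\qquad u\in\mathcal X_0 .$$
Each $f_u$ is a plateau with a spike. The plateau makes Lemma 3 tight, and the spike makes Lemma 4 tight.

### 4.1 Few spikes are plausible under a known design

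**Lemma 6.** *(a) Every $J\subseteq\mathcal X_0$ is covered by at most $s$ sets $S_u$ with $u\in J$.*

*(b) Suppose $\lambda\le\omega$, and let $w$ be a measure on $\mathcal X_0$. Let $V\subseteq\mathcal F_{\lambda,\omega}$ have at least two elements and diameter at most $\epsilon$ in $\|\cdot\|_w$. Then $J=\{u:f_u\in V\}$ satisfies $\omega w(u)\le\epsilon$ for all $u\in J$, and $\lambda w(J)\le(s+1)\epsilon$.*

### 4.2 An unknown design can avoid a plateau unnoticed

Let $\chi_u(x)=(-1)^{\sum_j\langle u^j,u^j+x^j\rangle}$. On $\mathcal X_0$ define
$$D_*(x)=\frac1{2N},\qquad D_u(x)=\frac{1-\chi_u(x)}{2N},$$
and put the remaining mass on $\perp$. Since $\chi_u=1$ on $S_u$, the function $f_u$ vanishes on the support of $D_u$. Let $M_*=(D_*,0)$ and $M_u=(D_u,f_u)$.

**Lemma 7.** *For uniform $u$ and every test $\psi$, we have $\mathbb E_u(M_u\psi-M_*\psi)^2\le1/N$.*

### 4.3 Regression remains easy

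**Lemma 8.** *Fix $\alpha$. There is $L=n^{o(1)}$ such that, for each $\epsilon\in(0,1]$, a private procedure using at most $L/\epsilon^2$ samples achieves $\|\hat f-f\|_D\le\epsilon$ with probability at least $1-n^{-2}$. This holds for every design $D$ and every $f\in\mathcal F_{\lambda,\omega}$.*

By Lemma 7, an oracle must allow for a spike at most points. A bandit policy, in contrast, cares only about spikes at frequent items. It can list those items without pulling, and then use Lemmas 6 and 8 to shorten the list quickly.

## 5 Conclusion and future directions

For classes of small entropy, the oracle of Li et al. (2024) is necessary as well as sufficient for $\tilde O(\sqrt T)$ regret. Theorems 1 and 2 give the exact worst-case exponent of the converse for all regret exponents up to $2/3$.

### 5.1 Computation

Lemma 5 proves existence through the minimax theorem and gives no efficient algorithm.

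**Question 1.** Can an efficient policy with $\tilde O(\sqrt T)$ regret be converted into an efficient oracle of width $\tilde O(n^{-1/2})$?

### 5.2 Large classes and asymptotic rates

Entropy enters only through Lemma 5. The class in Theorem 2 depends on $n$, as do the hard instances of Li et al. (2024).

**Question 2.** Does Theorem 1 hold without the entropy factor? Is $\gamma(r)$ attained by a single infinite class?

---

# Supplementary materials

## EC.1 Proof of Proposition 1

We recall the argument, using a single oracle per epoch. Epoch $j=0,1,\dots$ lasts $2^j$ periods. At each context the policy plays uniformly among the surviving actions. It feeds the played item and its $y$ to a fresh oracle of level $1/T^2$ and width $W_j\le\mathcal E_{\alpha,1/T^2}(2^j)+1/(AT)$. After the epoch it deletes, at each context, every action whose interval $b_a+\sigma_a\hat f(x_a)\pm\Delta(x_a)$ lies strictly below that of another survivor. Each user sends one oracle message, so the policy is private.

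Suppose all oracles succeed. Then an optimal action always survives. Every survivor of epoch $j$ is within $4\max_a\Delta(x_a)$ of optimal, where the maximum is over the actions in use during that epoch. Each of those actions was played with probability at least $1/A$. Hence the regret per period in epoch $j+1$ is at most $4AW_j$. Summing proves the claim, since failures and epoch $0$ contribute $O(1)$. ∎

## EC.2 Proofs of the converse

### EC.2.1 Proof of Lemma 1

Fix $t$ and the earlier messages. The randomizer has finitely many inputs, namely $(x,\text{pull},\pm1)$ and $(x,\text{pass})$. Take densities of its output laws with respect to a common measure, and let $m(z)$ be their minimum. Then $\int m\le1$. By privacy and $e^\alpha\le1+2\alpha$, each density equals $m(z)(1+\alpha+\alpha\varphi_z(\text{input}))$ almost everywhere, with $|\varphi_z|\le1$. The function
$$\psi_z(x,y)=\pi_t(x)\varphi_z(x,\text{pull},y)+(1-\pi_t(x))\varphi_z(x,\text{pass})$$
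is a $\pi_t$-test. Under a model $M$, the message has density $m(z)(1+\alpha+\alpha M\psi_z)\ge m(z)$.

Bounding KL by $\chi^2$, the conditional divergence of period $t$ is at most
$$\alpha^2\int m(z)(M_i\psi_z-\bar M\psi_z)^2\,dz .$$
Its mean over $i$ is at most $\alpha^2I(\pi_t)$. The chain rule gives $\mathbb E_i\mathrm{KL}(\bar P\|P_i)\le\alpha^2\mathbb E_{\bar P}\sum_tI(\pi_t)$. Pinsker's and Jensen's inequalities finish the proof. ∎

### EC.2.2 Proof of Lemma 2

Truncate the policy: from the first period in which the running sum of $c(\pi_t)$ would exceed $B$, it passes and sends a constant message. The truncated policy is private, because $\pi_t$ is determined by earlier messages. By (b) and Lemma 1, it satisfies $\mathbb E_i\mathrm{TV}(\bar P,P_i)\le0.1$.

Let $E_i$ be the event that no truncation occurs and $\sum_t\ell_i(\pi_t)\le40B$. Under any model, $E_i$ has the same probability for both policies. For a fixed untruncated transcript, (c) gives $\mathbb E_i\sum_t\ell_i(\pi_t)\le4B$. Markov's inequality and (a) therefore give $\mathbb E_i\bar P(E_i)\ge0.9^2$, and so $\mathbb E_iP_i(E_i)\ge0.7$.

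On $E_i$ the cumulative regret under $M_i$ is at least $\eta T-40B$, and elsewhere it is nonnegative. Thus $R\ge0.7(\eta T-40B)$. ∎

### EC.2.3 Proof of Lemma 3

All norms in this proof refer to $\bar D$. Put $\rho=C_0\alpha^2R^3/T^2$ and $\tau^2=10^{-4}/(\alpha^2T)$, and suppose $\mu(\|f-\bar f\|>\rho)>0.05$. Negating all functions and rewards preserves the hypotheses. We may therefore assume that the set
$$\big\{f:\ \|f-\bar f\|>\rho,\ \ \|(f-\bar f)_+\|\ge\tfrac12\|f-\bar f\|\big\}$$
has mass at least $1/40$. Let $\nu\le40\mu$ be $\mu$ conditioned on this set. Define
$$h_f=\frac{|f-\bar f|}{\|f-\bar f\|},\qquad\bar h=\mathbb E_\nu h_f,\qquad b=\bar f+\frac\rho4\bar h .$$
We have $\|h_f\|=\|\bar h\|=1$. Also $\rho h_f\le|f-\bar f|\le1$, so $b$ takes values in $[-1,1]$. The cost function of Lemma 2 is $c(\pi)=\frac\rho4\|\bar h\pi\|$.

Take a private policy with regret at most $R$ over $\mathcal F$. We verify the three conditions of Lemma 2, with the average model as reference.

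*Condition (a).* For a transcript $Z$, define the test
$$\psi^Z(x,y)=\frac1{2T}\sum_t\pi_t(x)\,(b(x)-y).$$
Then $\sum_tc(\pi_t)=2T\bar M\psi^Z$ and $\sum_t\mathrm{reg}_{M_f}(\pi_t)\ge2TM_f\psi^Z$. Under $M_f$, Markov's inequality gives $2TM_f\psi^Z\le40R$ with probability at least $0.975$.

For the family $M_f$ with $f\sim\mu$ we have $I(\pi)\le\tau^2$. By Lemma 1, its mean total variation distance from $\bar P$ is below $0.01$. Now draw $Z\sim\bar P$ and $f\sim\mu$ independently. Then $2TM_f\psi^Z\le40R$ with probability at least $0.965$. Chebyshev's inequality, conditionally on $Z$, gives $|M_f\psi^Z-\bar M\psi^Z|\le5\tau$ with probability at least $0.96$. Since $10T\tau\le R$, condition (a) holds with $B=41R$.

*The alternatives.* Let $\eta=2000R/T$. Since $\alpha^2R^2\ge T$, we have $4\eta\le\rho$. For $f\sim\nu$ put
$$p_f=\frac{4\eta}{\|f-\bar f\|}\le1,\qquad M'_f=\big((1-p_f)D_f+p_f\bar D,\ f\big).$$
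The reward function of $M'_f$ lies in $\mathcal F$, so the policy has regret at most $R$ under it.

*Condition (b).* For a $\pi$-test $\psi$,
$$M'_f\psi-\bar M\psi=(1-p_f)(M_f\psi-\bar M\psi)+p_f\sum_x\bar D(x)\psi_1(x)(f-\bar f)(x).$$
The last term is at most $4\eta\|h_f\pi\|$ in absolute value, and $\|h_f\pi\|\le1$. Squaring and averaging over $\nu$ gives
$$I(\pi)\le80\tau^2+32\eta^2\|\bar h\pi\|=80\tau^2+\frac{128\eta^2}{\rho}\,c(\pi).$$
The required numerical bound is
$$\alpha^2\Big(80T\tau^2+\frac{128\eta^2B}{\rho}\Big)=0.008+\frac{128\cdot41\cdot2000^2}{C_0}<0.02 .$$

*Condition (c).* We have $\|(f-b)_+\|\ge\|(f-\bar f)_+\|-\rho/4\ge\frac14\|f-\bar f\|$, and $(f-b)_+\le|f-\bar f|$. Hence
$$\mathrm{reg}_{M'_f}(\pi)\ge p_f\|(f-b)_+(1-\pi)\|\ge\eta-4\eta\|h_f\pi\| .$$
The $\nu$-mean of $4\eta\|h_f\pi\|$ is $16\eta c(\pi)/\rho\le4c(\pi)$.

Lemma 2 now gives $2000R\le2R+1640R$, a contradiction. ∎

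### EC.2.4 Proof of Lemma 4

Fix $f\in V$. Let $U=\max_{g\in V}(g-f)\ge0$ and $W=\|U\|_D$. It suffices to prove $W\le6\epsilon+10^5\alpha^2\epsilon^2R$, because the same argument for $-\mathcal F$ bounds the lower envelope. Assume $W\ge6\epsilon$, and put $m=\lfloor W/(6\epsilon)\rfloor$.

Draw $x_1,\dots,x_m$ independently from the distribution $UD/W$. Let $g_i\in V$ attain the maximum defining $U(x_i)$, with ties broken by a fixed rule. Put
$$a_{ij}=\frac{|g_i-f|(x_j)}{U(x_j)},\qquad p_j=\frac{\epsilon}{U(x_j)} .$$
Then $a_{ii}=1$, $\mathbb Ep_j\le\epsilon/W$, and $\mathbb Ea_{ij}\le\epsilon/W$ for $i\ne j$. Call $j$ *good* if
$$mp_j+\sum_{i\ne j}(a_{ij}+a_{ji})\le1 .$$
The left side has mean at most $3m\epsilon/W\le\frac12$. So some outcome has $m'\ge m/2$ good indices. Fix such an outcome and keep only the good indices. Their points are distinct and differ from $\perp$, their weights $p_j$ sum to at most one, and every row and column of $(a_{ij})$ sums to at most two.

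Let $\bar D$ put mass $p_j$ on $x_j$ and the rest on $\perp$. Apply Lemma 2 with $b=f+U/2$, $\bar M=(\bar D,f)$ and $M_i=(\bar D,g_i)$, for uniform $i$ and a policy with regret at most $R$ over $\mathcal F$.

The cost $c(\pi)=\frac\epsilon2\sum_j\pi(x_j)$ is the one-period regret under $\bar M$, so (a) holds with $B=10R$. We have $\mathrm{reg}_{M_i}(\pi)\ge\frac\epsilon2-\frac\epsilon2\pi(x_i)$, so (c) holds with $\eta=\epsilon/2$. For a $\pi$-test,
$$|M_i\psi-\bar M\psi|\le\epsilon\sum_ja_{ij}\pi(x_j)\le2\epsilon ,$$
and therefore
$$I(\pi)\le\frac{2\epsilon^2}{m'}\sum_{i,j}a_{ij}\pi(x_j)\le\frac{8\epsilon}{m'}\,c(\pi).$$

If $m'\ge4000\alpha^2\epsilon R$, then (b) holds too, and Lemma 2 gives $\epsilon T/2\le402R$. This contradicts $\epsilon\ge1000R/T$. Hence $W\le12\epsilon m\le24\epsilon m'\le10^5\alpha^2\epsilon^2R$. ∎

### EC.2.5 Proof of Lemma 5

To *ask* a test $\psi$ is to have the next user publish a bit $z\in\{\pm1\}$ with mean $\frac\alpha3\psi(x,y)$. This is private, since $(3+\alpha)/(3-\alpha)\le e^\alpha$.

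Let $n_0=\lfloor4\cdot10^6HT\rfloor$. A *pure strategy* is a decision tree of depth at most $n_0$ that asks $\pm1$-valued tests and outputs a nonempty $V\subseteq\mathcal F$. It *succeeds* on $(D,f)$ if $f\in V$ and $\|\Delta_V\|_D\le20W$. In that case the midpoint of the envelope of $V$, together with $\Delta_V$, meets Definition 2. There are finitely many pure strategies. By the minimax theorem, it suffices to find for each finitely supported prior on $(D,f)$ a pure strategy that fails with probability at most $0.15$.

Fix such a prior. Given the messages so far, let $\mu$ be the posterior law of $f$, and let $D_f$ be the posterior mean of $D$ given $f$. This is a belief. Its average design $\bar D$ is the posterior mean of $D$. Given $f$ and the messages, the next sample has law $M_f$.

If the belief is $T$-quiet, stop and output the set $V$ from the hypothesis. The posterior probability that $f\notin V$ is at most $0.05$. The posterior mean of $\|\Delta_V\|_D$ is $\|\Delta_V\|_{\bar D}\le W$, so it exceeds $20W$ with posterior probability at most $0.05$.

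If the belief is not quiet, ask a test of maximal variance. By convexity it can be taken $\pm1$-valued. By Pinsker's inequality, the conditional mutual information between $f$ and the answer is at least
$$\frac12\Big(\frac\alpha3\Big)^2\mathrm{Var}_\mu(M_f\psi)\ge\frac1{1.8\cdot10^5\,T}.$$
The total mutual information between $f$ and the messages is at most $H$. So the probability of asking $n_0$ tests without stopping is at most $1.8\cdot10^5HT/n_0\le0.05$. The three failure probabilities sum to at most $0.15$. ∎

### EC.2.6 Proof of Theorem 1

Put $\epsilon_0=1/(100n)$ and $H=H(\epsilon_0)$, which we may assume finite. Let $m$ be the least odd integer with $m\ge62\ln(2/\delta)$. Set
$$T=\Big\lfloor\frac{n}{4\cdot10^6Hm}\Big\rfloor,\qquad t=\alpha^2T,\qquad\theta=\frac{2-3r}{1-r}\in[0,1].$$
If $t<1$, the trivial width $1/2$ proves the theorem. Otherwise $t\ge\alpha^2n/(8\cdot10^6Hm)$, and it suffices to achieve width $CK^5t^{-\gamma(r)}$.

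*Step 1: a finite class.* Let $\mathcal F_0$ be a smallest $\epsilon_0$-net. Partition $\mathcal X$ into finitely many measurable cells, one of them $\{\perp\}$, on which each function of $\mathcal F_0$ varies by at most $\epsilon_0$. Let $[x]$ be a fixed representative of the cell of $x$. Restricted to the representatives, $\mathcal F_0$ is a finite class that inherits the regret hypothesis. Steps 2 and 3 apply Section 3 to this class.

*Step 2: quiet beliefs.* Put $\zeta=K^2t^{3r-2}$. Apply Lemma 3 with $R=2KTt^{r-1}$, which is at least $\sqrt T/\alpha$. Every $T$-quiet belief then has a set $V$ of mass at least $0.95$ whose diameter in $\|\cdot\|_{\bar D}$ is at most $\epsilon=16C_0K\zeta$. We claim that
$$\|\Delta_V\|_{\bar D}\le CK^3\zeta^\theta\le CK^5t^{-\gamma(r)}=:W .$$

This is trivial if $\zeta>1$. Otherwise let $S$ be the least integer with $\alpha^2S\ge\zeta^{-1/(1-r)}$. Since $\zeta\ge t^{r-1}$, we have $S\le T$. Since $\zeta\le1$, we have $\alpha^2S\le2\zeta^{-1/(1-r)}$. The number $R'=2KS(\alpha^2S)^{r-1}$ exceeds $R(S)$ and satisfies
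$$\frac{R'}{S}\le2K\zeta\le\frac{\epsilon}{1000},\qquad\alpha^2R'\le4K\zeta^{-r/(1-r)} .$$
Lemma 4 at horizon $S$ proves the claim, because $2-r/(1-r)=\theta$.

*Step 3: rounding.* Each user replaces $(x,y)$ by $([x],y')$, where $y'\in\{\pm1\}$ has mean $y$. Run the oracle of Lemma 5 on the rounded pairs. If $g\in\mathcal F_0$ is within $\epsilon_0$ of $f$, then $|f(x)-g([x])|\le2\epsilon_0$ for all $x$. Each rounded pair is therefore within total variation $\epsilon_0$ of a sample with reward function $g$. The failure probability increases by at most $n\epsilon_0=0.01$.

Extend the output to be constant on cells, and add $2\epsilon_0$ to $\Delta$ away from $\perp$. This gives an oracle for $\mathcal F$ of width $20W+2\epsilon_0$ at level $0.16$, using at most $n/m$ samples.

*Step 4: amplification.* Run $m$ independent copies, with intervals $[l_j(x),u_j(x)]$. Output the interval $[l,u]$ formed by the point-wise medians of the endpoints. By Hoeffding's inequality, at least $3m/4$ copies succeed with probability at least $1-e^{-0.0162m}\ge1-\delta$. In that case $l\le f\le u$ everywhere.

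At each $x$, at least $m/4$ successful copies have $u_j(x)\ge u(x)$. Thus $u-f\le\frac4m\sum_j(u_j-f)$, summed over the successful copies. The same holds for $f-l$. The final width is at most $4(20W+2\epsilon_0)$, and $\epsilon_0\le1/t\le t^{-\gamma(r)}$. ∎

## EC.3 Proofs for the extremal class

### EC.3.1 Proof of Lemma 6

(a) Repeatedly take the least uncovered point $u$ of $J$ and add $S_u$ to the cover. The chosen points $u_1<u_2<\cdots$ satisfy $G(u_i,u_i)=1$, and $G(u_i,u_j)=0$ for $i<j$. This triangular submatrix is nonsingular, so at most $s$ points are chosen.

(b) At the point $u$, the function $f_u$ exceeds every other member of the class by at least $\omega$. Since $|V|\ge2$, this gives $\omega w(u)\le\epsilon$ for $u\in J$.

If $J$ is nonempty, let $v=\max J$. Then $f_v$ vanishes on $J\setminus\{v\}$. By (a), this set is covered by at most $s$ sets $S_u$ with $u\in J$. On each resulting piece $f_u-f_v\ge\lambda$, so the piece has measure at most $\epsilon/\lambda$. Finally $w(v)\le\epsilon/\omega\le\epsilon/\lambda$. ∎

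### EC.3.2 Proof of Lemma 7

Rewards have conditional mean zero under both models. Hence
$$M_u\psi-M_*\psi=-\frac1N\sum_{x\in\mathcal X_0}\chi_u(x)\,\frac{\psi_0(x)-\psi_0(\perp)}2 .$$
Up to signs, the $\chi_u$ are the $N$ characters of $\mathcal X_0$. The fraction is bounded by one in absolute value. By Parseval's identity, the squares of these differences sum to at most one. ∎

### EC.3.3 Proof of Lemma 8

*A frequency estimator.* Fix a partition of $\mathcal X_0$ and a statistic $\xi\in[-2,2]$ computed by the user, with $\xi=0$ at $\perp$. The user draws an independent uniform sign $\beta_Q$ for each cell $Q$. She publishes these signs and a bit $z$ with mean $\frac\alpha6\xi\beta_{Q(x)}$, where $Q(x)$ is her cell. This message is private, and $\frac6\alpha z\beta_Q$ is an unbiased estimate of $\mathbb E[\xi\mathbf 1\{x\in Q\}]$. By Hoeffding's inequality, $O(\alpha^{-2}\tau^{-2}\ln n)$ users estimate all cell sums within $\tau$, with failure probability any fixed inverse power of $n$.

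*The learner.* Apply the estimator, on separate users,

- to $\xi=y$ and the partition by the value of $x^j$, for each $j\le k$;
- to $\xi=y$ and the partition by the first $i$ bits, for each $0\le i\le k^2$;
- to $\xi=y-\lambda$ and the partition into single points.

Assume all estimates are within $\tau$, and put $q=k^22^k$.

In the last family, the true value at $x$ is $\omega D(x)$ if $f=f_x$, and it is at most zero otherwise. If the estimate at some $x$ exceeds $\tau$, then $f=f_x$ and we output $f_x$. If none does, the spike of $f$, if there is one, contributes at most $2\tau$ to $\|f\|_D$.

In that case, call a set *basic* if it is an initial segment of $\mathcal X_0$ or has the form $\{x:\langle a,a+x^j\rangle=1\}$ for some $a$ and $j$. A basic set is a disjoint union of at most $q$ of the cells above. So the integral of $f$ over it is estimated within $q\tau$. Let $Z$ be the union of the basic sets whose estimate is at most $q\tau$, and output $\hat f=\lambda\mathbf 1_{\mathcal X_0\setminus Z}$.

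The zero set of $f$ in $\mathcal X_0$ is a union of basic sets, so it lies in $Z$. Initial segments are nested, so $Z$ is a union of at most $k2^k+1\le q$ of the selected sets. Thus $\int_Zf\,dD\le2q^2\tau$. Outside $Z$, the functions $f$ and $\hat f$ differ only by the spike. Therefore $\|\hat f-f\|_D\le(2q^2+2)\tau$. Taking $\tau=\epsilon/(2q^2+2)$ gives $L=O(\alpha^{-2}k^2q^4\ln n)=n^{o(1)}$. ∎

### EC.3.4 Proof of Theorem 2

Take $\mathcal F=\mathcal F_{\lambda,\omega}$ with
$$\lambda=\tfrac14n^{3r-2},\qquad\omega=\tfrac14n^{-\gamma(r)} .$$
With $\theta=(2-3r)/(1-r)$, we have $\lambda\le\omega\le\lambda^\theta$.

**The width.** Consider an oracle of width $W$ at level $0.1$. Under $M_u$, it outputs $\hat f(u)+\Delta(u)\ge\omega$ with probability at least $0.9$. By Lemmas 1 and 7, the message laws under $M_u$ and $M_*$ have mean total variation distance at most $\sqrt{n/(2N)}<0.01$.

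Under $M_*$, the expected fraction of points $u$ with $\hat f(u)+\Delta(u)<\omega$ is therefore at most $0.11$. With probability at least $0.78$, this fraction is at most one half. That event intersects the event that the oracle succeeds under $M_*$, on which $\hat f-\Delta\le0$. On the intersection, $\Delta\ge\omega/2$ on a set of $D_*$-mass at least $1/4$. Hence $W\ge\omega/8=n^{-\gamma(r)}/32$.

**The policy.** We treat both signs together. A pull earns $\sigma y$, where $\sigma\in\{\pm1\}$ is known and $y$ has mean $f(x)$. For $x\in\mathcal X_0$, let $w(x)$ be the probability that the item is $x$ and $|b|\le2\omega$.

The policy runs in stages with accuracies $\eta=1,\frac12,\frac14,\dots$. Stage $\eta$ starts with a *default rule* of one-period regret at most $18\eta$ and produces a rule of regret at most $9\eta$. The first default rule is arbitrary.

To *sample* a set of contexts means to pull on that set and follow the default rule elsewhere. Users outside the set give $(\perp,0)$ to the learner of Lemma 8. Each user sends at most one nonconstant message, so the policy is private. There are $O(\ln^2n)$ estimation calls, each failing with probability at most $n^{-2}$. Failures therefore contribute $O(1)$ regret, and we assume that all calls succeed. A stage has three steps.

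*Step 1: list the frequent items.* Follow the default rule, and estimate every $w(x)$ within $\eta/4$ by the frequency estimator. Let $\mathcal H=\{x:\hat w(x)\ge\eta/2\}$. On $\mathcal H$, the measures $w$ and $\hat w$ are within a factor of two of each other. Outside $\mathcal H$ we have $w(x)\le\eta$.

*Step 2: eliminate spikes.* Start with $V=\mathcal F$. For $\epsilon=1,\frac12,\dots,\eta$, do the following.

1. Put $J=\{x\in\mathcal H:f_x\in V\}$.
2. Sample $\{x\in J,\ |b|\le2\omega\}$ and obtain $\hat f$ of accuracy $\epsilon$ from Lemma 8.
3. Keep in $V$ only those $g$ with $\sum_{x\in J}\hat w(x)|g(x)-\hat f(x)|\le2\epsilon$.

The true function always remains in $V$. If $V$ becomes a single function, play optimally from then on. Otherwise $V$ has diameter at most $8\epsilon$ under $w$ restricted to $J$. By Lemma 6(b), the next list $J'\subseteq J$ satisfies
$$w(J')\le\frac{8(s+1)\epsilon}{\lambda},\qquad\omega w(x)\le8\epsilon\ \text{ for }x\in J' .$$

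So the list used at accuracy $\epsilon$ has mass at most $\min\{1,16(s+1)\epsilon/\lambda\}$, and this also holds at $\epsilon=1$. A pull on the sampled set loses at most $4\omega$. Summing over $\epsilon$, the regret in excess of the default rule is
$$O\Big(Ls\,\min\Big\{\frac{\omega}{\eta^2},\ \frac{\omega}{\lambda\eta}\Big\}\Big).$$

Suppose the step ends without identifying $f$, and $f=f_u$. Then either $u\notin\mathcal H$ or $u$ is on the final list. In both cases
$$\omega w(u)\le8\eta. \tag{1}$$

*Step 3: learn the plateau.* Sample $\{|b|\le\lambda\}$ and obtain $\hat f$ of accuracy $\eta$. By (1), the excess regret is at most $2\lambda+8\eta$ per period, for at most $L/\eta^2$ periods.

The new rule pulls if $b<-\lambda$ and passes if $b>\lambda$. Otherwise it pulls exactly when $\sigma\hat f(x)>b$. On $\{|b|\le\lambda\}$ its loss is at most $|\hat f-f|$, which contributes at most $\eta$. On $\{|b|>\lambda\}$ it errs only at the spike and only when $|b|\le2\omega$, and it then loses at most $\omega$. By (1), its one-period regret is at most $9\eta$.

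**The regret.** A stage lasts $O(L/\eta^2)$ periods, so the default rule costs $O(L/\eta)$ during it. Run the stages down to the accuracy $\eta\in(\frac12T^{r-1},T^{r-1}]$ and then keep the last rule, stopping earlier if the horizon ends. Summing the geometric series,
$$R(T)\le O\Big(Ls\Big[\frac1\eta+\frac{\lambda}{\eta^2}+\min\Big\{\frac\omega{\eta^2},\frac{\omega}{\lambda\eta}\Big\}\Big]\Big)+9T\eta .$$

We have $T\eta\le T^r$ and $1/\eta\le2T^{1-r}\le2T^r$. Since $T\le n$, we have $\lambda\le T^{3r-2}$, so $\lambda/\eta^2\le4T^r$. A minimum is at most a weighted geometric mean, so
$$\min\Big\{\frac\omega{\eta^2},\frac{\omega}{\lambda\eta}\Big\}\le\omega\lambda^{-\theta}\eta^{\theta-2}\le\eta^{-r/(1-r)}\le4T^r .$$
As $Ls=n^{o(1)}$, the theorem follows. ∎

### EC.3.5 Proof of Theorem 3

Take $n=T$ and $\mathcal F=\mathcal F_{1/2,\,0}$. The second claim is Lemma 8.

For the first claim, take a star with center $g_0$ and split its points according to the value of $g_0$.

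- Let $x_1<\dots<x_m$ be the points where $g_0=0$. The corresponding functions are $f_{u_i}$ with $u_i\le x_i$. They satisfy $G(u_i,x_i)=1$, and $G(u_i,x_j)=0$ for $j>i$. So $m\le s$.
- Let $x_1<\dots<x_m$ be the points where $g_0\ne0$. For $i\ge2$, the corresponding function is nonzero at $x_1$, so it is $f_{u_i}$ with $u_i\le x_1$. Thus $G(u_i,x_j)=\mathbf 1\{i\ne j\}$ for $i\ge2$ and all $j$. Adding the first column to the others produces an identity matrix of order $m-1$. So $m\le s+1$.

The star number is therefore at most $2s+1=T^{o(1)}$.

For the third claim, consider the belief given by $M_u$ with uniform $u$. It is $T$-quiet, by Lemma 7 and $N\ge10^4T$. Its average model has $\bar f=0$. Over $\mathbb F_2$ we have $\langle u,u\rangle=\langle u,\mathbf 1\rangle$, so $\mathbb E_u\chi_u(x)=0$ unless $x$ is the all-ones vector. Hence $\bar D(x)=1/(2N)$ at every other point of $\mathcal X_0$.

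By Lemma 6(a), the set of $u$ with $|S_u|\le N/(2s)$ has at most $N/2$ elements. For each remaining $u$, since $N\ge4s$,
$$\|f_u-\bar f\|_{\bar D}\ge\frac{|S_u|-1}{4N}\ge\frac1{16s}.$$
Lemma 3 then forces $C_0\alpha^2R^3/T^2\ge1/(16s)$ for every $R>\max\{R(T),\sqrt T/\alpha\}$. For large $T$, this gives $R(T)\ge T^{2/3-o(1)}$. ∎
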